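# THE PRICE OF ADAPTIVE CONSTRAINTS IN PRIVATE PACKING AND COVERING SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent differentially private algorithm for $d\times d$ packing and covering SDPs reduces the number of violated constraints from order $d$ to order $\sqrt d$. We show that this saving is lost when the solver is used in a long cutting-plane loop. Suppose $T$ constraints arrive one at a time, each possibly depending on earlier solutions. For a small constant accuracy, polynomially small $\delta$, large $d$, and width $W$ between a constant and $d$, the optimal number of violations for covering SDPs is

$$\widetilde\Theta\Big(\min\Big\{T,\ (dWT/\epsilon^2)^{1/3},\ d\sqrt W/\epsilon\Big\}\Big).$$

The same holds for packing SDPs if $T\ge W^2\sqrt d/\epsilon$ or $W$ is constant. For long streams we also determine the dependence on the accuracy. Adaptivity is the cause of the loss: at constant width and accuracy, a stream fixed in advance needs only $\widetilde O(\sqrt d/\epsilon)$ violations.

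## 1 INTRODUCTION

A semidefinite program is often solved many times. New records arrive, or an analyst inspects the solution, adds a constraint that it fails, and asks for another. When the constraints are sensitive, the whole sequence of solutions must be private.

We study this situation for the covering and packing programs

$$\min_{X\succeq0}\{\mathrm{Tr}(X):\langle A_i,X\rangle\ge1\ \ \forall i\},\qquad \max_{X\succeq0}\{\mathrm{Tr}(X):\langle A_i,X\rangle\le1\ \ \forall i\}.$$

Each $d\times d$ matrix $0\preceq A_i\preceq\Lambda_{\max}I$ is one private record. Following Hsu et al. (2014), a solver may violate $s$ constraints and must satisfy the others to accuracy $\alpha$. The number $s$ is its *exception budget*. The solver knows a target value $V$ for the objective, and $W=\Lambda_{\max}V$ is the *width*.

For a single solve, Anonymous (2026) achieves $s=\widetilde O(\sqrt d\,W^{3/2}/(\alpha^2\epsilon))$. Perturbing whole matrices, which is that paper's baseline, costs a factor $d$. The improvement to $\sqrt d$ comes from releasing only a few vectors, so the solution has low rank.

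A low-rank solution can be ruled out by one further constraint that barely changes the feasible region. This suggests a limit to the improvement, and we locate it. Constraints arrive in a stream of length $T$, and a solution is published after each arrival. The stream is *oblivious* if it is fixed in advance, and *adaptive* if it may depend on the published solutions. The solver may fail with probability $\beta$. Section 2 gives the definitions.

**Theorem 1.1.** *There are universal constants $c,C>0$ with the following property. Assume*

$$0<\epsilon\le1,\quad 0\le\delta\le(\epsilon/d)^2,\quad 0<\alpha,\beta\le c,\quad C\le W\le d,\quad \alpha^2d\ge C\log(2d/\epsilon).\tag{1}$$

*For both packing and covering, every $(\epsilon,\delta)$-private solver with budget $s$ on adaptive streams satisfies*

$$s+1\ \ge\ c\,\min\left\{T,\ \left(\frac{dWT}{\alpha^2\epsilon^2}\right)^{1/3},\ \frac{d\sqrt W}{\alpha\epsilon}\right\}.$$

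**Theorem 1.2.** *Let $0<\epsilon\le1$, $0<\alpha<1$, $0<\beta,\delta<1/2$ and $W\ge1$. There are $(\epsilon,\delta)$-private solvers with the following budgets, up to factors polylogarithmic in $d,W,T,1/\alpha,1/\beta,1/\delta$.*

| | Stream | Covering | Packing |
|---|---|---|---|
| (a) | adaptive | $\dfrac{d\sqrt W}{\alpha\epsilon}$ | $\dfrac{d\sqrt W}{\alpha\epsilon}$ |
| (b) | adaptive | $\left(\dfrac{dWT}{\alpha^4\epsilon^2}\right)^{1/3}$ | $\left(\dfrac{dWT}{\alpha^4\epsilon^2}\right)^{1/3}+\dfrac{\sqrt d\,W}{\alpha^2\epsilon}$ |
| (c) | oblivious | $\dfrac{\sqrt d\,W}{\alpha^3\epsilon}$ | $\dfrac{\sqrt d\,W^{3/2}}{\alpha^3\epsilon}$ |

**Corollary 1.3.** *Assume (1) and $\delta>0$. Let $s^*$ be one plus the optimal budget.*

1. *On adaptive streams with $T\ge d^2\sqrt W/(\alpha\epsilon)$, both problems have $s^*=\widetilde\Theta(d\sqrt W/(\alpha\epsilon))$.*
2. *For constant $\alpha$, adaptive covering has $s^*=\widetilde\Theta(\min\{T,(dWT/\epsilon^2)^{1/3},d\sqrt W/\epsilon\})$. So does adaptive packing, if $T\ge W^2\sqrt d/\epsilon$ or $W$ is constant.*
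3. *For constant $\alpha$ and $W$, and $T\ge d^2/\epsilon$, both problems have $s^*=\widetilde\Theta(\sqrt d/\epsilon)$ on oblivious streams and $s^*=\widetilde\Theta(d/\epsilon)$ on adaptive streams.*

*Remark 1.1.* The hard streams have no deletions, and with high probability their optimum equals $V$ throughout. Their adaptive constraints are computed from published solutions alone. Each is a valid cut for the fixed public set $\{0\preceq X\preceq 2VI/d,\ \mathrm{Tr}X=V\}$.

*Remark 1.2.* We do not determine the dependence on $\alpha$ for short streams. We also leave open the dependence on $W$ for oblivious streams, for packing with $T<W^2\sqrt d/\epsilon$, and for $W>d$.

**Comparison with Anonymous (2026).** That paper concerns one solve and proves no lower bound. Theorem 1.2(c) extends its guarantee to oblivious streams, at the cost of a factor $1/\alpha$ and logarithms. Theorem 1.1 shows that no algorithm extends it to adaptive streams. On long adaptive streams, the linear dependence on $d$ of its baseline is optimal, and the right dependence on width and accuracy is $\sqrt W/\alpha$ rather than $W^{3/2}/\alpha^2$.

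### 1.1 Our technique

For the lower bound, the private constraints are Wishart matrices with an unknown mean $\Sigma\approx I$. Any accurate solution correlates with $\Sigma-I$. An analyst repeatedly cuts off the directions that earlier solutions have used heavily. After $k$ rounds, the new parts of the solutions average to a matrix with nearly the same correlation and Frobenius norm $O(1/\sqrt k)$. A fingerprinting argument shows that producing such a matrix takes $\Omega(\sqrt{dWk}/(\alpha\epsilon))$ records. The cuts preserve feasibility for $\Omega(d)$ rounds.

The first upper bound shows that further rounds gain the analyst almost nothing. We run matrix multiplicative weights with a public state, and shape the noise by the current solution. In the resulting norm, a normalized constraint has size $O(\sqrt W)$ whatever its rank. The noise is large in directions of small weight, and an adaptive stream could steer the feasible region there. A positive drift equal to half the noise variance protects all directions at once.

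The other upper bounds keep a regularized solution hidden and publish Gaussian samples from it. On an adaptive stream we refresh the samples periodically. On an oblivious stream we refresh them only when the hidden solution must move.

### 1.2 Related Work

**Private conic programming.** Hsu et al. (2014) introduced constraint privacy for LPs. Ene et al. (2026) treat positive LPs, and Song et al. (2025) treat symmetric cones. Chu & Zhang (2026) give a solver for general cone programs and a lower bound linear in the ambient dimension. Their lower bound requires the ratio of scale to slack to be at least proportional to that dimension. All these results concern one solve.

**Continual release.** The model originates with Dwork et al. (2010) and Chan et al. (2011). Jain et al. (2023) define its adaptive version and prove $T^{1/3}$ bounds for selection. We follow their plan of loading the private records first and extracting many answers afterwards. Gaps between adaptive and oblivious inputs are known for private prediction from experts (Asi et al., 2023) and for continual release with relative error (Li et al., 2026). Our analyst also resembles the attack of Hardt & Woodruff (2013) on linear sketches.

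**Borrowed tools.** Fingerprinting lower bounds are due to Bun et al. (2014). Lemma 3.2 adapts the inverse-Wishart argument of Narayanan (2023) to records that contain several samples. Algorithm 2 combines matrix multiplicative weights (Arora & Kale, 2007), the lazy updates of Hardt & Rothblum (2010), and a matrix form of the variance bonus of Auer et al. (2002). Algorithm 3 uses the Gaussian sampling mechanism of Alabi et al. (2023), who also apply it to the solution of a stabilized convex program. Its packing version uses individual privacy accounting in the style of Feldman & Zrnic (2021).

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. Let $\mathcal D$ be the set of PSD matrices of trace one. For $X,X'\succ0$, let $\Delta(X,X')=\|\log(X^{-1/2}X'X^{-1/2})\|_F$.

By rescaling we take $V=1$, so constraints satisfy $0\preceq A\preceq WI$. Set $b=1$ for covering and $b=-1$ for packing. A matrix $X$ *$\alpha$-violates* $A$ if $b(1-\langle A,X\rangle)>\alpha$.

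**Streams.** At each time $t\le T$, the solver receives a constraint or a blank $\bot$ and outputs $X_t$. Time $t$ is *feasible* if some $\rho^*\in\mathcal D$ satisfies every constraint received so far exactly. The output is *accurate* if $X_t\succeq0$, $b(\mathrm{Tr}X_t-1)\le\alpha$, and $X_t$ $\alpha$-violates at most $s$ received constraints. A solver has budget $s$ if, against every adversary of the stated kind, with probability at least $1-\beta$ it is accurate at all feasible times.

**Differential Privacy.** An adversary chooses each entry after seeing the earlier outputs, and marks one entry as the challenge. The solver receives the challenge in world 1 and receives $\bot$ in world 0. It is *$(\epsilon,\delta)$-private* if the two laws of the adversary's view satisfy $\mathcal P_a(O)\le e^\epsilon\mathcal P_{1-a}(O)+\delta$ for all events $O$ and $a\in\{0,1\}$. It suffices to consider deterministic adversaries. All our solvers meet this definition on all streams. We assume exact arithmetic and exact convex minimization.

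**Privacy accounting.** For the upper bounds, put $\ell=\log(4/\delta)/\epsilon$. We divide a run into steps, each adding a random value to a transcript that determines the outputs. Given the transcript so far, let $\mathcal Q_0,\mathcal Q_1$ be the laws of the next step in the two worlds. The step has *cost* $x$ if

$$\mathbb E_{\mathcal Q_a}(d\mathcal Q_a/d\mathcal Q_{1-a})^\ell\le e^{\ell^2x}\quad\text{for both }a.$$

The cost may depend on the preceding transcript.

**Lemma 2.1.** *A solver is $(\epsilon,\delta)$-private if, in each world, its total cost is at most $1/(8\ell^2)$ with probability at least $1-\delta/2$. Moreover:*

1. *An $\epsilon_0$-DP step has cost $\epsilon_0^2$.*
2. *A Gaussian step with equal covariances and means at Mahalanobis distance $x$ has cost $x^2$.*
3. *Drawing $r$ samples from $\mathcal N(0,X)$ in one world and from $\mathcal N(0,X')$ in the other has cost $2r\Delta(X,X')^2$, provided $\ell\Delta(X,X')\le1/4$.*

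A *$(U,s_0)$-trigger* runs AboveThreshold (Dwork & Roth, 2014) with parameter $\epsilon_0=1/(4\ell\sqrt U)$ and threshold $2s_0$. Its query is the number of received constraints that the current solution $\alpha$-violates. It restarts whenever it fires, and switches off after $U$ firings.

**Lemma 2.2.** *Suppose the current solution is determined by the transcript and changes only after firings. Then the trigger has total cost at most $1/(16\ell^2)$. Suppose also that it is queried at most $T+U$ times and $s_0\ge24\ell\sqrt U\log(6(T+U)/\beta)$. Then, with probability at least $1-\beta/3$, the count is at least $s_0$ at every firing and at most $3s_0$ at every other query made while the trigger is on.*

Both lemmas are proved in Appendix A.

## 3 LOWER BOUND VIA CUTTING PLANES

**Theorem 3.1.** *There are universal constants $c,C>0$ such that the following holds under (1). Suppose a private solver has budget $s$ on adaptive streams, and an integer $1\le k\le cd$ satisfies $(k+C)(s+1)\le T$. Then*

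$$s+1\ge c\sqrt{dWk}/(\alpha\epsilon).$$

*For $k=1$, accuracy on oblivious streams suffices.*

In this section, $o(1)$ denotes a quantity that tends to zero as $C$ grows, uniformly over the parameters allowed by (1). Note that (1) forces $d$ to grow with $C$. We may assume $s+1\le d^2/\epsilon$, since otherwise the conclusion already holds.

### 3.1 The hard stream

Set

$$\nu=\left\lceil\frac d{(100\alpha)^2}\right\rceil,\quad\gamma=\sqrt{d/\nu},\quad m=\nu-d-1,\quad q=\left\lceil\frac{20d}W\right\rceil,\quad n=10^5(s+1),\quad\kappa=10^{-5}.$$

Then $99\alpha\le\gamma\le100\alpha$, $m\ge d/(2\gamma^2)$ and $q\le\min\{d,21d/W\}$.

Let $\Gamma$ be a $d\times\nu$ standard Gaussian matrix and put $\Sigma=m(\Gamma\Gamma^\top)^{-1}$. Thus $\Sigma$ is inverse Wishart with scale $mI$, $\nu$ degrees of freedom and mean $I$. Given $\Sigma$, draw independent vectors $g_{ij}\sim\mathcal N(0,\Sigma)$ and set

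$$B_i=\frac1q\sum_{j=1}^qg_{ij}g_{ij}^\top,\qquad A_i=\frac{B_i}{1+b\gamma/6}\qquad(i\in[n]).$$

> **Algorithm 1** Cutting-Plane Adversary
>
> 1. Submit $I$. Draw $J$ uniformly from $[n]$.
> 2. Submit $A_1,\dots,A_n$, replacing $A_i$ by $\bot$ if $i=J$ or $\|A_i\|>W$. Set $S_0=0$.
> 3. For $j=1,\dots,k$:
>    - Let $\Pi_j$ project onto the eigenvectors of $S_{j-1}$ with eigenvalue greater than 1.
>    - Submit $s+1$ copies of the cut $(I-b\Pi_j)/(1-b\kappa)$, and read the latest output $X$.
>    - Let $\rho_j=X/\mathrm{Tr}X$ if $X$ is PSD and nonzero, and $\rho_j=I/d$ otherwise.
>    - Set $R_j=(I-\Pi_j)\rho_j(I-\Pi_j)$ and $S_j=S_{j-1}+R_j$.
> 4. Pad the stream with blanks and return $Z=S_k/k$.

The stream fits within length $T$, and it is oblivious when $k=1$. A matrix $\rho\in\mathcal D$ satisfies the $j$-th cut exactly when $\langle\Pi_j,\rho\rangle\le\kappa$.

The matrix $S_j$ is block diagonal with respect to $\Pi_j$. On the range of $\Pi_j$ it agrees with $S_{j-1}$, and on the kernel its norm is at most $1+1$. By induction, $\|S_j\|\le2$. Since $\mathrm{Tr}S_j\le j$, we always have

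$$\operatorname{rank}\Pi_j\le k,\qquad\|Z\|_F^2\le2/k.\tag{2}$$

The following facts about the prior are proved in Appendix B.

**Lemma 3.1.** *With probability $1-o(1)$, we have $\|\Sigma-I\|\le3\gamma$, and there is $\rho^*\in\mathcal D$, depending only on $\Sigma$, with $\|\rho^*\|\le2/d$ and $b\langle\Sigma-I,\rho^*\rangle\ge\gamma/5$. Moreover,*

$$\mathbb E\big[\|\Sigma-I\|\,\mathbf 1\{\|\Sigma-I\|>3\gamma\}\big]=o(1)\gamma.$$

*In particular, $\mathbb E\|\Sigma\|\le2$.*

### 3.2 Analysis

We first show that privacy limits the correlation of $Z$ with $\Sigma-I$.

**Lemma 3.2.** $\ \mathbb E\,b\langle Z,\Sigma-I\rangle\le16\,n\epsilon\sqrt{2q/k}\,/m$.

*Proof.* Condition on $J$. By conjugacy, the posterior mean of $\Sigma$ given $(B_i)_{i\ne J}$ is

$$\frac{mI+q\sum_{i\ne J}B_i}{m+(n-1)q}.$$

Given these matrices, $Z$ is independent of $\Sigma$. Hence

$$m\,\mathbb E\langle Z,\Sigma-I\rangle=q\sum_{i\ne J}\mathbb E\langle Z,B_i-\Sigma\rangle.\tag{3}$$

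Fix $\Sigma$ and $i\ne J$. Let $Z'$ be the result of the run in which slot $i$ is also blank. Put $f=b\langle Z,B_i-\Sigma\rangle$ and $f'=b\langle Z',B_i-\Sigma\rangle$. For fixed $B_1,\dots,B_n$, the two runs are the two worlds of the privacy game. Thus $f$ and $f'$ are $(\epsilon,\delta)$-indistinguishable.

Let $v^2=2\|\Sigma\|^2(2/k)/q$. Since $Z'$ is independent of $B_i$ and obeys (2),

$$\mathbb Ef'=0,\qquad \mathbb Ef'^2=\tfrac2q\,\mathbb E\,\mathrm{Tr}\big((Z'\Sigma)^2\big)\le v^2.$$

Also $\mathbb E\|B_i-\Sigma\|_F^2=((\mathrm{Tr}\Sigma)^2+\|\Sigma\|_F^2)/q$, so $\mathbb Ef^2\le d^2v^2$. For $x>0$, privacy and Chebyshev's inequality give

$$\Pr[f>x]\le e^\epsilon\Pr[f'>x]+\min\{\delta,d^2v^2/x^2\},$$

$$\Pr[f<-x]\ge e^{-\epsilon}\Pr[f'<-x]-\min\{\delta,d^2v^2/x^2\}.$$

Integrate over $x$ and subtract. Using $d\sqrt\delta\le\epsilon$,

$$\mathbb Ef\le\sinh(\epsilon)\,\mathbb E|f'|+4dv\sqrt\delta\le5.2\,\epsilon v\le8\epsilon\|\Sigma\|\sqrt{2/(kq)}.$$

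Average over $\Sigma$ and substitute into (3). □

Next we show that accuracy forces this correlation to be large.

**Lemma 3.3.** $\ \mathbb E\,b\langle Z,\Sigma-I\rangle\ge\gamma/40$.

*Proof.* We compare Algorithm 1 with the *full run*, in which slot $J$ is treated like every other slot.

**Step 1: feasibility.** Fix $\Sigma$ satisfying the event of Lemma 3.1. By the Gaussian norm bound in Appendix B, $\|B_i\|\le18d/q$ except with probability $2e^{-d/2}$. This implies $\|A_i\|\le W$.

The variable $\langle B_i-\Sigma,\rho^*\rangle$ is a sum of $qd$ independent centered $\chi_1^2$ variables with weights at most $4/(qd)$. By Bernstein's inequality, its absolute value exceeds $\gamma/30$ with probability at most $2e^{-\Omega(\gamma^2qd)}$. Otherwise $b(\langle B_i,\rho^*\rangle-1)\ge\gamma/6$, so $\rho^*$ satisfies $A_i$. Since $n\le10^5d^2/\epsilon$, condition (1) makes the union of these failures have probability $o(1)$.

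By (2), $\langle\Pi_j,\rho^*\rangle\le2k/d\le\kappa$, so $\rho^*$ satisfies every cut. Thus, in either run, with probability $1-\beta-o(1)$ no record is blanked because of its norm and all outputs are accurate.

If an accurate output does not $\alpha$-violate $A$, its normalization $\rho$ satisfies

$$b(\langle A,\rho\rangle-1)\ge-3\alpha.\tag{4}$$

Each cut has $s+1$ copies, so an accurate output cannot $\alpha$-violate it. Applying (4) to the cut gives $\langle\Pi_j,\rho_j\rangle\le\kappa+4\alpha\le2\kappa$.

**Step 2: each solution correlates with $\Sigma-I$.** Fix $j$, and let $\mathcal E$ be the event that (4) fails for $(A_J,\rho_j)$. In the full run, $J$ is independent of everything else, so $\Pr[\mathcal E]\le\beta+s/n+o(1)$. By privacy, in Algorithm 1,

$$\Pr[\mathcal E]\le e(\beta+10^{-5})+o(1).$$

In Algorithm 1, $B_J$ is independent of $\rho_j$ given $\Sigma$ and $J$. Condition on $\Sigma,J,\rho_j$, and let $\xi=b\langle B_J-\Sigma,\rho_j\rangle$. This is a nonzero combination of independent centered $\chi_1^2$ variables, so $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$. Hölder's inequality gives $(\mathbb E|\xi|)^2\ge\mathbb E\xi^2/15$. By Cauchy–Schwarz,

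$$\Pr[\xi<0]\ge\frac{(\mathbb E|\xi|/2)^2}{\mathbb E\xi^2}\ge\frac1{60}.$$

If $\xi<0$ and $b\langle\Sigma-I,\rho_j\rangle<\gamma/10$, then

$$b(\langle A_J,\rho_j\rangle-1)<\frac{\gamma/10-\gamma/6}{1+b\gamma/6}<-3\alpha,$$

so $\mathcal E$ occurs. Therefore $\Pr[b\langle\Sigma-I,\rho_j\rangle<\gamma/10]\le60\Pr[\mathcal E]$.

**Step 3: the projection keeps the correlation.** Take $c\le10^{-5}$ and $C$ large. By Steps 1 and 2, with probability at least $0.99$,

$$\|\Sigma-I\|\le3\gamma,\qquad\langle\Pi_j,\rho_j\rangle\le2\kappa,\qquad b\langle\Sigma-I,\rho_j\rangle\ge\gamma/10.$$

Now $\rho_j-R_j=\Pi_j\rho_j+(I-\Pi_j)\rho_j\Pi_j$. By Cauchy–Schwarz, each term has trace norm at most $\langle\Pi_j,\rho_j\rangle^{1/2}$. On the event above,

$$b\langle\Sigma-I,R_j\rangle\ge\gamma/10-6\gamma\sqrt{2\kappa}\ge0.07\gamma.$$

Outside that event the left side is at least $-\|\Sigma-I\|$. By Lemma 3.1, its expectation is at least $(0.99\cdot0.07-0.03-o(1))\gamma\ge\gamma/40$. Average over $j$. □

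*Proof of Theorem 3.1.* Lemmas 3.2 and 3.3 give

$$n\ge\frac{\gamma m}{640\,\epsilon}\sqrt{\frac k{2q}}=\Omega\left(\frac{\sqrt{dWk}}{\alpha\epsilon}\right),$$

and $n=10^5(s+1)$. □

## 4 LONG STREAMS VIA NOISY MATRIX MULTIPLICATIVE WEIGHTS

### 4.1 Algorithm

Set $L=\log(3d/\beta)$, $\eta=\alpha/(16W)$ and $\sigma^2=W/d^2$. Let

$$U=\lfloor128WL/\alpha^2\rfloor+1,\qquad s_0=24\ell\sqrt U\big(d+\log(6(T+U)/\beta)\big).$$

For a constraint $A$ and the current solution $\rho\in\mathcal D$, define

$$G_A=b\,\frac{A-\langle A,\rho\rangle I}{\max\{1,\langle A,\rho\rangle\}}.$$

> **Algorithm 2** Matrix Multiplicative Weights with Shaped Noise
>
> Start with $H=0$, $\rho=I/d$ and a $(U,s_0)$-trigger. After each arrival, repeat the following as long as the trigger fires, and then output $\rho$.
>
> 1. Let $\mathcal V$ be the multiset of received constraints that $\rho$ $\alpha$-violates. Set $M=\sum_{A\in\mathcal V}G_A/\max\{s_0,|\mathcal V|\}$.
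> 2. Work in an eigenbasis of $\rho$, and let $a_1,\dots,a_d$ be the eigenvalues of $\rho+I/(dW)$. Draw a symmetric matrix $\Xi$ with independent centered Gaussian entries $\Xi_{ij}$, $i\le j$. Their variances are $\sigma^2/a_i$ for $i=j$ and $\sigma^2/(a_i+a_j)$ for $i<j$. Let $Q=\mathbb E\,\Xi^2$.
> 3. Set $H\leftarrow H+\eta(M+\Xi)+\eta^2Q/2$ and $\rho\leftarrow e^H/\mathrm{Tr}\,e^H$.

**Theorem 4.1.** *Algorithm 2 is $(\epsilon,\delta)$-private and has budget $3s_0$ on adaptive streams.*

### 4.2 Analysis

We use the Golden–Thompson inequality $\mathrm{Tr}\,e^{H+H'}\le\mathrm{Tr}(e^He^{H'})$. We also use a consequence of Lieb's concavity theorem (Tropp, 2012, Corollary 3.3 and Lemma 4.3). For a fixed symmetric $H$ and a centered symmetric Gaussian matrix $\Xi$,

$$\mathbb E\,\mathrm{Tr}\exp(H+\Xi)\le\mathrm{Tr}\exp\big(H+\tfrac12\mathbb E\,\Xi^2\big).\tag{5}$$

*Proof of Theorem 4.1.* We have $\langle G_A,\rho\rangle=0$ and $\|G_A\|\le W$. Since $A^2\preceq WA$, we also have $\langle G_A^2,\rho\rangle\le W$. By convexity, these three facts hold for $M$ as well.

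The matrix $Q$ is diagonal in the chosen basis, with $Q_{ii}\le d\sigma^2/a_i$. Hence

$$\langle Q,\rho\rangle\le W,\qquad\|Q\|\le W^2.\tag{6}$$

**Privacy.** Include each $M+\Xi$ in the transcript, which then determines $\rho$ and $Q$. The squared Mahalanobis norm for $\Xi$ is $\|G\|_\rho^2/\sigma^2$, where

$$\|G\|_\rho^2=\langle G^2,\rho+I/(dW)\rangle.$$

The bounds above give $\|G_A\|_\rho^2\le2W$. Adding a constraint adds at most one term to $M$ and raises its denominator by at most one. It therefore moves $M$ by at most $2\sqrt{2W}/s_0$ in this norm.

Each update thus costs at most $8d^2/s_0^2$, and all $U$ updates cost at most $1/(16\ell^2)$. Lemmas 2.1 and 2.2 give privacy.

**Utility.** Condition on everything before $\Xi$ is drawn, and put $K=\eta M+\eta^2Q$. Then $\|K\|\le1$, so $e^K\preceq I+K+K^2$. Also $K^2\preceq2\eta^2M^2+2\eta^4Q^2$. By (6),

$$\langle e^K,\rho\rangle\le1+\eta^2W+2\eta^2W+2\eta^4W^3\le1+4\eta^2W.$$

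Let $H_u$ be the state after $u$ updates. By (5) and Golden–Thompson,

$$\mathbb E\,\mathrm{Tr}\,e^{H_{u+1}}\le\mathrm{Tr}\,e^{H_u+K}\le e^{4\eta^2W}\,\mathrm{Tr}\,e^{H_u}.$$

So $e^{-4\eta^2Wu}\,\mathrm{Tr}\,e^{H_u}$ is a nonnegative supermartingale.

Let $Y_u=\sum_{j\le u}(\eta\Xi_j+\eta^2Q_j/2)$. By (5), $\mathrm{Tr}\,e^{-Y_u}$ is a nonnegative supermartingale too. Both processes start at $d$, and we freeze them after the last update. By the maximal inequality, with probability at least $1-2\beta/3$,

$$H_u\preceq(L+4\eta^2Wu)I\quad\text{and}\quad Y_u\succeq-LI\qquad\text{for all }u.\tag{7}$$

Assume (7) and the event of Lemma 2.2. Suppose $u$ updates have occurred by a feasible time, with witness $\rho^*$. The witness may depend on the noise, which is harmless because (7) consists of matrix inequalities.

For each $A\in\mathcal V$, the value $\langle G_A,\rho^*\rangle$ is at least $\alpha$ for covering and at least $\alpha/(1+\alpha)$ for packing. At each update $|\mathcal V|\ge s_0$, so $\langle M,\rho^*\rangle\ge\alpha/2$. Consequently

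$$\eta\alpha u/2-L\le\langle H_u,\rho^*\rangle\le L+4\eta^2Wu.$$

This gives $u\le128WL/\alpha^2<U$. The trigger is therefore still on, and the output $\alpha$-violates at most $3s_0$ constraints. □

## 5 SHORT OR OBLIVIOUS STREAMS VIA GAUSSIAN SAMPLING

### 5.1 A stable solution

Fix a convex $C^2$ function $\psi$ that vanishes on $(-\infty,0]$ and has derivative 1 on $[\alpha/4,\infty)$. Then $x-\alpha/4\le\psi(x)\le\max\{x,0\}$. Put $\phi(x)=\psi(b(1-x))$. For $\lambda\ge1$ and a multiset $\mathcal A$ of constraints, define

$$\Phi_{\mathcal A}(X)=\sum_{A\in\mathcal A}\phi(\langle A,X\rangle)+\lambda\,\mathrm{Tr}\big(X\log(dX)\big)-\frac\lambda d\log\det(dX).$$

Both regularization terms are nonnegative on $\mathcal D$ and vanish at $I/d$. Let $X(\mathcal A)\succ0$ be the unique minimizer over $\mathcal D$, and put $F=\lambda(1+\log(dWT))$.

**Lemma 5.1.** *If $|\mathcal A|\le T$ and some $\rho^*\in\mathcal D$ satisfies $\mathcal A$, then $\Phi_{\mathcal A}(X(\mathcal A))\le F$.*

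*Proof.* Evaluate $\Phi_{\mathcal A}$ at $(1-\theta)\rho^*+\theta I/d$ with $\theta=1/(WT)$. Each loss is at most $1/T$. The regularization terms are at most $\lambda\log d$ and $\lambda\log(WT)$. □

**Lemma 5.2.** *Let $X^0=X(\mathcal A)$ and $X^1=X(\mathcal A\cup\{A\})$. Then $\Delta(X^0,X^1)^2\le dWh/(4\lambda^2)$. Here $h=1$ for covering. For packing with $\lambda\ge W$,*

$$h=\min\{W,\ e\langle A,X^0\rangle,\ e\langle A,X^1\rangle\}.$$

*Proof.* For $\tau\in[0,1]$, let $X=X^\tau$ minimize $\Phi_{\mathcal A}+\tau\phi(\langle A,\cdot\rangle)$ over $\mathcal D$, and put $z=\langle A,X\rangle$. The path is $C^1$ by the implicit function theorem. Differentiate the optimality condition and pair it with the traceless matrix $\dot X$. This shows that the Hessian form of the objective at $\dot X$ equals $-\phi'(z)\dot z$.

Work in an eigenbasis of $X$, with eigenvalues $x_i$. Put

$$u^2=\sum_{i,j}\frac{2\dot X_{ij}^2}{x_i+x_j},\qquad v=\|X^{-1/2}\dot XX^{-1/2}\|_F.$$

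The Hessian form of $-\log\det X$ is $v^2$. That of $\mathrm{Tr}(X\log X)$ is $\sum_{i,j}\dot X_{ij}^2\frac{\log x_i-\log x_j}{x_i-x_j}$. The latter is at least $u^2$, because the logarithmic mean is at most the arithmetic mean. By Cauchy–Schwarz,

$$|\dot z|\le\langle A^2,X\rangle^{1/2}u\le\sqrt{Wz}\,u.$$

The losses are convex, so

$$\lambda u^2+\frac\lambda dv^2\le|\phi'(z)|\sqrt{Wz}\,u.\tag{8}$$

Maximizing over $u$ gives $v^2\le dW\phi'(z)^2z/(4\lambda^2)$.

For covering, $\phi'(z)=0$ when $z\ge1$, so $\phi'(z)^2z\le1$. For packing, (8) gives $u\le\sqrt{Wz}/\lambda$, and hence $|\dot z|\le Wz/\lambda\le z$. Thus $z$ varies by at most a factor $e$ along the path, and $\phi'(z)^2z\le h$.

Finally, $\Delta$ is the geodesic distance of the metric defining $v$ (Bhatia, 2007, Chapter 6). Therefore $\Delta(X^0,X^1)\le\int_0^1v\,d\tau$. □

### 5.2 Algorithm

A *release* of $X$ is $\widetilde X=\frac1r\sum_{i\le r}y_iy_i^\top$, with fresh samples $y_i\sim\mathcal N(0,X)$. By Bernstein's inequality we can choose $r=O(\alpha^{-2}\log(2T/(\beta\delta)))$ so that, for any fixed $A\succeq0$,

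$$|\langle A,\widetilde X\rangle-\langle A,X\rangle|\le\tfrac\alpha4\langle A,X\rangle\tag{9}$$

except with probability $\beta\delta/(2T(T+1))$. Under (9), if $\widetilde X$ $\alpha$-violates $A$, then $X$ $(\alpha/2)$-violates $A$. Taking $A=I$ controls the trace.

> **Algorithm 3** Regularize and Sample
>
> The input is an integer $k\ge1$ and one of the two schedules below. Set $\lambda=20\ell\sqrt{rdWk'}$. For covering, $k'=k$. For packing, $k'=k+W$ on the periodic schedule and $k'=kW$ on the triggered schedule.
>
> Add each arriving constraint to an active multiset $\mathcal A$. Always output the latest release, or $I/d$ if there is none.
>
> **Periodic schedule.** Release $X(\mathcal A)$ at every multiple of $\lceil T/k\rceil$. For packing, then charge $\langle A,\widetilde X\rangle$ to each active $A$, and permanently retire those whose total charge exceeds $6k$.
>
> **Triggered schedule.** Query a $(k,s_0)$-trigger once per arrival, where $s_0=9F/\alpha+24\ell\sqrt k\log(6(T+k)/\beta)$. Release $X(\mathcal A)$ whenever it fires.

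**Theorem 5.1.** *Both schedules are $(\epsilon,\delta)$-private. The periodic schedule has budget $5F/\alpha+T/k$ on adaptive streams. With $k=\lfloor400W(1+\log(dWT))/\alpha^2\rfloor+1$, the triggered schedule has budget $3s_0$ on oblivious streams.*

### 5.3 Analysis

*Proof of Theorem 5.1.* **Privacy.** Whether a constraint is retired depends only on its own matrix, its arrival time and the transcript. Given the transcript, the active sets in the two worlds therefore differ at most in the challenge $A$. They agree before $A$ arrives and after it would be retired.

By Lemmas 2.1 and 5.2, a release during which $A$ would be active costs at most $h/(800\ell^2k')$. The hypotheses of these lemmas hold because $h\le k'$, and because $\lambda\ge W$ for packing.

There are at most $k$ releases. For covering, and for triggered packing, their values of $h$ sum to at most $k'$.

For periodic packing, fix either world. With probability at least $1-\delta/2$, (9) holds for $A$ at every release after its arrival. Consider the releases during which $A$ would be active, except the last. Its charges at these releases sum to at most $6k$, so the corresponding values $\langle A,X\rangle$ sum to at most $12k$. Including the last release, the values of $h$ sum to at most $12ek+W\le33k'$.

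In all cases the releases cost at most $1/(16\ell^2)$, except with probability $\delta/2$. Lemmas 2.1 and 2.2 give privacy.

**Utility of the periodic schedule.** With probability at least $1-\beta$, every release satisfies (9) for $I$ and for all constraints that arrived before it. Fix a feasible time. There are three kinds of exceptions.

- At most $T/k$ constraints have arrived since the last release.
- A constraint that was active at that release and is $\alpha$-violated has loss at least $\alpha/4$. By Lemma 5.1, there are at most $4F/\alpha$ of these.
- For packing, each charge is at most $2\langle A,X\rangle\le4+2\phi(\langle A,X\rangle)$. A retired constraint has therefore accumulated loss greater than $k$. The total loss over all releases so far is at most $kF$, so at most $F$ constraints are retired.

**Utility of the triggered schedule.** The stream is fixed, so we may take a union bound over all its constraints, including future ones. With probability at least $1-\beta$, every release satisfies (9) for all of them and for $I$, and the event of Lemma 2.2 holds.

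Suppose the trigger fires at a feasible time. Let $X=X(\mathcal A)$ be the previous hidden solution, initially $I/d$, and let $X'=X(\mathcal A')$ be the new one. Then $X$ $(\alpha/2)$-violates at least $s_0>8F/\alpha$ constraints. By Lemma 5.1, $X'$ $(3\alpha/8)$-violates at most $8F/\alpha$ constraints. Some $A$ is in the first group and not in the second, and for it

$$\big|\langle A,X\rangle^{1/2}-\langle A,X'\rangle^{1/2}\big|\ge\alpha/20.$$

Let $\mathrm{KL}(X'\|X)=\mathrm{Tr}\,X'(\log X'-\log X)$. This quantity does not increase under the measurement $\{A/W,\ I-A/W\}$. For distributions, $\mathrm{KL}(p'\|p)\ge\sum_i(\sqrt{p'_i}-\sqrt{p_i})^2$. Hence $\mathrm{KL}(X'\|X)\ge\alpha^2/(400W)$.

Since $\mathcal A\subseteq\mathcal A'$ and $X$ minimizes $\Phi_{\mathcal A}$,

$$\Phi_{\mathcal A'}(X')\ge\Phi_{\mathcal A}(X')\ge\Phi_{\mathcal A}(X)+\lambda\,\mathrm{KL}(X'\|X).$$

The minimum value starts at 0 and is at most $F$ at feasible times. So there are at most $400WF/(\lambda\alpha^2)<k$ firings at feasible times, and the trigger stays on. The output has at most $4F/\alpha$ exceptions just after a firing, and at most $3s_0$ otherwise. □

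## 6 PROOFS OF THE MAIN RESULTS

*Proof of Theorem 1.1.* Take the constants of Theorem 3.1. If $s+1>T/(2C+2)$, we are done. Otherwise apply that theorem with

$$k=\min\{\lfloor cd\rfloor,\ \lfloor T/(2s+2)\rfloor\}.$$

If the first term is the minimum, then $s+1=\Omega(d\sqrt W/(\alpha\epsilon))$. If the second is, then $(s+1)^3=\Omega(dWT/(\alpha^2\epsilon^2))$. Decrease $c$ as needed. □

*Proof of Theorem 1.2.* Part (a) is Theorem 4.1.

For the other parts, put $s_1=\sqrt{dW}/(\alpha^2\epsilon)$, so that $F/\alpha=\widetilde O(s_1\sqrt{k'})$. If $T\le s_1$, the constant output $I/d$ has budget $T\le(s_1^2T)^{1/3}$. Otherwise use the periodic schedule with $k=\lceil(T/s_1)^{2/3}\rceil$. Its budget is $\widetilde O((s_1^2T)^{1/3})$, plus $\widetilde O(s_1\sqrt W)$ for packing. This proves (b).

The triggered schedule has $k'=\widetilde O(W/\alpha^2)$ for covering and $k'=\widetilde O(W^2/\alpha^2)$ for packing. This proves (c). □

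*Proof of Corollary 1.3.* In part 1, the third term of Theorem 1.1 is the smallest, and it matches Theorem 1.2(a).

For part 2, take the best of (a), (b) and the trivial budget $T$. The extra packing term in (b) is dominated by the first term when $T\ge W^2\sqrt d/\epsilon$. For smaller $T$ and constant $W$, the lower bound is already $\Omega(T)$.

Part 3 follows from part 2, Theorem 1.2(c), and Theorem 3.1 with $k=1$. □

## A MISSING PROOFS FROM SECTION 2

*Proof of Lemma 2.1.* Fix a world. Let $\mathcal L$ be the log-likelihood ratio of the transcript against the other world, and let $x$ be the total cost. Conditioning step by step gives $\mathbb E\,e^{\ell\mathcal L-\ell^2x}\le1$. Hence

$$\Pr[\mathcal L>\epsilon]\le\delta/2+e^{1/8-\ell\epsilon}\le\delta,$$

which implies privacy.

In items 1 and 2, the Rényi divergences of order $\ell+1$ are at most $(\ell+1)\epsilon_0^2/2$ and $(\ell+1)x^2/2$ (Bun & Steinke, 2016). The stated costs follow because $\ell\ge1$.

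For item 3, a linear change of variables reduces each sample to independent coordinates. Coordinate $i$ has laws $\mathcal N(0,1)$ and $\mathcal N(0,e^{u_i})$, where $\sum_iu_i^2=\Delta^2$. For one coordinate, the logarithm of the moment defining the cost is

$$\tfrac12\big(\ell u-\log(1+z)\big),\qquad z=\ell(1-e^{-u}).$$

When $\ell|u|\le1/4$, we have $z\ge\ell u-\ell u^2$, $z^2\le2\ell^2u^2$ and $\log(1+z)\ge z-z^2$. The expression is therefore at most $2\ell^2u^2$. Sum over coordinates and samples. The other direction follows from the symmetry of $\Delta$. □

*Proof of Lemma 2.2.* Condition on the transcript at a restart. The solution is constant until the next firing, so a deterministic adversary submits a fixed sequence of entries until then. The resulting counts differ by at most one between the worlds. The time of the next firing is thus $\epsilon_0$-DP (Dwork & Roth, 2014, Theorem 3.23). The total cost is at most $U\epsilon_0^2=1/(16\ell^2)$.

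AboveThreshold adds Laplace noise of scale $2/\epsilon_0$ to each threshold and of scale $4/\epsilon_0$ to each query. There are at most $2(T+U)$ such variables. By a union bound, with probability at least $1-\beta/3$, every comparison has error at most $6\log(6(T+U)/\beta)/\epsilon_0\le s_0$. □

## B MISSING PROOF FROM SECTION 3

We use the following bound (Davidson & Szarek, 2001). For $p\le p'$, all $p$ singular values of a $p\times p'$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt{p'}$, except with probability $2e^{-x^2/2}$.

*Proof of Lemma 3.1.* Put $E=\Gamma\Gamma^\top/\nu-I$. Taking $x=\sqrt d/10$ gives $\|E\|\le2.5\gamma$, except with probability $2e^{-d/200}$.

We have $\Sigma=(m/\nu)(I+E)^{-1}$ and $m/\nu=1-O(\gamma^2)$. On the same event, for $c$ small enough,

$$\|\Sigma-I+E\|=O(\gamma^2)\le\gamma/100,\qquad\|\Sigma-I\|\le3\gamma.$$

By the inverse-Wishart moment formulas, each entry of $\Sigma$ has variance at most $2/(m-2)$. So $\mathbb E\|\Sigma-I\|_F^2=O(d\gamma^2)$. By Cauchy–Schwarz, the expectation in the lemma is $O(\gamma\sqrt d\,e^{-d/400})=o(1)\gamma$.

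It remains to construct $\rho^*$. The variable $\tau=\mathrm{Tr}E/d$ has mean zero and variance $2\gamma^2/d^2$. The sum $\sum_{i\ne j}E_{ij}^2$ has mean $(d-1)\gamma^2$. Its terms have second moment $O(\nu^{-2})$, and terms with disjoint indices are independent. Its variance is therefore $O(d^3/\nu^2)=O(d\gamma^4)$.

Put $D=E-\tau I$. By Chebyshev's inequality, with probability $1-o(1)$,

$$|\tau|\le\gamma/100,\qquad\|D\|\le3\gamma,\qquad\|D\|_F^2\ge3d\gamma^2/4.$$

Take $\rho^*=\frac1d\big(I-\frac{bD}{3\gamma}\big)$. It lies in $\mathcal D$ and has norm at most $2/d$. Finally,

$$b\langle\Sigma-I,\rho^*\rangle\ge-b\langle E,\rho^*\rangle-\frac\gamma{100}=\frac{\|D\|_F^2}{3\gamma d}-b\tau-\frac\gamma{100}\ge\frac\gamma5.\qquad\square$$
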